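# Finite-Sample Bounds on the False Discovery Rate of the Double Benjamini-Hochberg Procedure under Independence

Claude

*Autonomous unpublished manuscript*

**Abstract** The double Benjamini-Hochberg procedure (dBH) identifies batches of hypotheses and then tests within them. Cai and Chan (2017) found the limit of its overall false discovery proportion in a mixture model, as the number and the size of the batches both grow. We bound its overall false discovery rate (FDR) for any number of batches of any sizes, assuming that the true null p-values are uniform, mutually independent, and independent of the false null p-values. If the false null p-values are also independent, with concave distribution functions, then dBH at level $\alpha$ has FDR at most $(57-12\sqrt{21})\alpha\approx2.0091\alpha$, and no smaller constant is valid for all $\alpha$. If their distribution is unrestricted, the worst-case FDR lies between $\sqrt\alpha/2$ and $\sqrt\alpha/2+49\alpha/16$. We also give a finite-sample approximation of the false discovery proportion, from which the limit of Cai and Chan follows. For hierarchies with $L$ levels, under independence and concavity, the FDR is at most $(27/13)^{L-1}\alpha$.

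**Keywords** Batched hypotheses · FDR control · Hierarchical datasets · Multiple hypothesis testing · Selective inference

**Mathematics Subject Classification (2020)** 62J15

## 1 Introduction

The procedure of Benjamini and Hochberg (BH) (1995) controls the false discovery rate (FDR) of a single list of discoveries. When hypotheses come in batches it can be used twice. The first use selects batches by their Simes (1986) p-values, and the second tests within each selected batch at a reduced level. This double BH procedure (dBH) belongs to the class introduced by Benjamini and Bogomolov (2014), and was studied by Peterson et al. (2016) and by Cai and Chan (2017). It controls the FDR averaged over the selected batches. That average weights all selected batches equally, so it does not give the error rate of the pooled list of discoveries. We call the latter the overall FDR.

The closest result on the overall error is Theorem 1 of Cai and Chan (2017). In a mixture model with a growing number of growing batches, they showed that dBH has the limiting sensitivity of BH and, when signals cluster, a smaller false discovery proportion. Their simulations show that the overall FDR can nevertheless exceed the nominal level, although it did not in the independent simulations of Peterson et al. (2016).

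Other work concerns different error rates or different procedures. Bogomolov et al. (2021) extended average FDR control to trees. The p-filter (Barber and Ramdas 2017; Ramdas et al. 2019) is another procedure, which controls the overall and batch FDR but carries no average FDR guarantee. Yekutieli (2008) bounded a pooled FDR on trees, assuming independence between levels, which fails when a batch p-value is computed from the members of the batch. Efron (2008) treated the pooling of separate analyses from an empirical Bayes standpoint. We know of no earlier nontrivial bound on the overall FDR of dBH that is uniform in the number and sizes of the batches.

We give such bounds for uniform true null p-values that are independent of each other and of the false null p-values. Section 2 contains the main result: for independent alternatives with concave distribution functions, the worst inflation of the nominal level $\alpha$ is by the factor $57-12\sqrt{21}$. It also shows that for unrestricted alternatives the worst FDR is $\sqrt\alpha/2+O(\alpha)$. In Section 3 we approximate the false discovery proportion in finite samples, and extend the limit of Cai and Chan to unequal and heterogeneous batches. Section 4 treats more than two levels, a setting they left open. Section 5 discusses limitations, and all proofs are in the appendices.

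## 2 Methodology

For $k$ p-values and a level $b$, the *BH count* is the largest $r\in\{0,\dots,k\}$ such that at least $r$ of them are at most $br/k$. BH rejects the hypotheses with the $r$ smallest p-values. The *Simes p-value* is $\min_j kp_{(j)}/j$. It is at most $b$ exactly when the count is positive, and it is uniform when the p-values are independent and uniform (Simes 1986).

Suppose there are $m$ batches. Batch $i$ has $k_i$ hypotheses, a fraction $\rho_i$ of which are true nulls. Write $p_i^*$ for its Simes p-value and $R_i(b)$ for its BH count at level $b$. Fix $0<\alpha<1$.

**Double BH (dBH) procedure**

1. Let $S$ be the BH count of $p_1^*,\dots,p_m^*$ at level $\alpha$, and put $\alpha^*=\alpha S/m$.
2. Call the $S$ batches with $p_i^*\le\alpha^*$ *identified*. Apply BH at level $\alpha^*$ within each of them.

Let $R_i$ and $V_i$ be the numbers of rejections and of false rejections in batch $i$, with totals $R$ and $V$. We study
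$$\mathrm{FDP}=\frac{V}{R\vee1},\qquad \mathrm{FDR}=E(\mathrm{FDP}),$$
under one of two assumptions.

**(I)** The true null p-values are i.i.d. Uniform(0,1), and are independent of the vector of false null p-values.

**(C)** Assumption (I) holds, the false null p-values are mutually independent, and each has a distribution function that is concave on $[0,1]$. An atom at 0 is allowed.

Assumption (I) is the one used in the proof of Theorem 3 of Cai and Chan (2017). That theorem bounds by $\alpha$ the average FDR, $E\{(S\vee1)^{-1}\sum_iV_i/(R_i\vee1)\}$. Hence it also bounds the batch FDR, the expected fraction of identified batches that contain only true nulls. Assumption (C) covers independent one-sided and two-sided normal tests, with effect sizes that may vary across hypotheses.

### 2.1 The Known Large-Sample Limit

In the mixture model on two tiers, all batches have size $k$, and each is independently defective with probability $\lambda$. Hypotheses in defective batches are independently false with probability $\pi/\lambda$, where $0<\pi\le\lambda$. All other hypotheses are true. The p-values are then drawn independently, from the uniform law or from a common alternative $F_1$.

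Assuming that $F_1$ is continuous, that $F_1(x)/x\to\infty$ as $x\downarrow0$, and that a crossing condition holds, Cai and Chan showed that
$$\mathrm{FDP}\xrightarrow{p}\frac{\alpha(\lambda-\pi)}{1-\alpha+\alpha\lambda}\qquad(m,k\to\infty).\tag{1}$$
Our results treat the set of true nulls as fixed. They apply to this model by conditioning on that set.

### 2.2 Concave Alternatives

Let $M_C(\alpha)$ be the supremum of the FDR of dBH over all $m$, all batch sizes and all distributions satisfying (C).

**Theorem 1** *Let $c=57-12\sqrt{21}=2.00909\ldots$. Under (C), for all $m$ and $k_1,\dots,k_m$,*
$$\mathrm{FDR}\le c\,\alpha\max_i\rho_i.\tag{2}$$
*Moreover,*
$$2\alpha-\alpha^2\le M_C(\alpha)\le c\,\alpha\quad(0<\alpha<1),\qquad \lim_{\alpha\downarrow0}\frac{M_C(\alpha)}{\alpha}=c.\tag{3}$$

At $\alpha=.05$ the worst-case FDR under (C) is therefore between $.0975$ and $.1005$. Under the same assumption, dBH run at level $\alpha/c$ controls the overall, batch and average FDR together at level $\alpha$.

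*Example 1* Let each of many large batches contain exactly one false null, with p-value 0. All batches are identified. In each, the signal doubles the threshold that the first true null has to pass. The FDR tends to $2\alpha-\alpha^2$ (Appendix B). The conclusion drawn from Eq. 1, that dBH makes proportionally fewer errors than BH, is thus reversed when signals are spread this thinly.

The constant $c$ is slightly larger than this example suggests. It is approached when a fraction $\sqrt{84}-9$ of the batches instead hold two moderate signals each.

### 2.3 Unrestricted Alternatives

Define $M_I(\alpha)$ like $M_C(\alpha)$, with (I) in place of (C).

**Theorem 2** *For $0<\alpha<1$,*
$$\frac{\sqrt\alpha}{2}\le M_I(\alpha)\le\frac{\sqrt\alpha}{2}+\frac{49}{16}\alpha.\tag{4}$$

The assumption that gives average FDR control thus also gives an overall bound that is free of the size of the dataset. The lower bound shows that concavity cannot simply be dropped from Theorem 1. Without it, about $\alpha^{-1/2}$ signals per batch can be placed where they are rejected only in the company of a true null.

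## 3 The False Discovery Proportion under Signal Clustering

The ratio $R/S$, the mean number of rejections per identified batch, is an observable measure of clustering. On the event that it is large, the FDP is close in mean to $\alpha^*$ times a weighted null fraction.

**Theorem 3** *Under (I), for all $m$, $k_1,\dots,k_m$ and $\ell\ge1$,*
$$E\left[\left|\mathrm{FDP}-\alpha^*\frac{\sum_i\rho_iR_i}{R\vee1}\right|\mathbf 1\{R\ge\ell S\}\right]\le2\sqrt{\alpha/\ell}.\tag{5}$$

In particular $\mathrm{FDR}\le\alpha+2\sqrt{\alpha/\ell}+P(R<\ell S)$. The inflation found in Section 2 therefore disappears whenever $R/(S\vee1)\to\infty$ in probability, even if $m$ stays fixed. When $m$ grows, the limit of $\alpha^*$ can also be found.

**Corollary 1** *Consider a sequence of datasets satisfying (I), with $m\to\infty$. Let $D$ be a set of batches containing all the false nulls, with $\#D/m\to\lambda>0$. Suppose that*
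$$\frac1m\sum_{i\in D}P\{R_i(b)\le\ell\}\to0\quad\text{for all }0<b<1\text{ and }\ell\ge1.\tag{6}$$
*Then*
$$\mathrm{FDP}-\frac{\alpha\lambda}{1-\alpha+\alpha\lambda}\cdot\frac{\sum_{i\in D}\rho_iR_i}{1\vee\sum_{i\in D}R_i}\xrightarrow{p}0.\tag{7}$$
*In particular, Eq. 1 holds in the mixture model on two tiers whenever $F_1(x)/x\to\infty$ as $x\downarrow0$.*

In Eq. 7 the batches may differ in size, signal proportion and signal strength, and the false null p-values may depend on one another arbitrarily.

## 4 Repeated BH on Multi-Level Datasets

Place the hypotheses at the leaves of a finite rooted tree, each at most $L\ge1$ edges from the root. Give every internal node the Simes p-value of its children.

**Repeated BH procedure**

1. Test the root at level $\alpha$.
2. To test a node with $d$ children at level $b$, apply BH at level $b$ to the children. If $S$ of them are rejected, test each of these at level $bS/d$.
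3. To test a leaf at level $b$, reject its hypothesis if its p-value is at most $b$.

This is TreeBH (Bogomolov et al. 2021) with Simes p-values and a common target level. With one level it is BH, and with two it is dBH. We bound the FDR of the pooled list of rejected leaves.

**Theorem 4** *Suppose that the leaf p-values are independent, that the true null p-values are uniform, and that $F(x)/x$ is nonincreasing on $(0,1]$ for every false null distribution function $F$. (These conditions hold under (C).) Then repeated BH satisfies*
$$\mathrm{FDR}\le(27/13)^{L-1}\alpha.\tag{8}$$

## 5 Discussion

Theorems 1 and 2 bound the overall FDR of dBH at every sample size, with leading constants that are exact as $\alpha\downarrow0$. Theorem 3 contains the limit in Eq. 1 and shows that it depends on there being many rejections per identified batch. These results strengthen the false discovery part of Theorem 1 of Cai and Chan (2017). We add nothing to its sensitivity part.

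We have not determined $M_C(\alpha)$ or $M_I(\alpha)$ exactly at a fixed $\alpha$, and we do not claim that the growth in $L$ in Eq. 8 is optimal. All the proofs use independence of the true null p-values, and we do not know whether similar bounds hold under positive dependence.

## Appendix

We put $0/0=0$, $x_+=\max(x,0)$, $(d)_t=d(d-1)\cdots(d-t+1)$ and $K=27/13$. A distribution function is called *star-shaped* if $F(x)/x$ is nonincreasing on $(0,1]$. Concave distribution functions are star-shaped.

### A Preliminary Results

We use the standard leave-one-out description of BH; see for example Ferreira and Zwinderman (2006). Consider one family $p_1,\dots,p_k$ tested at level $b\in(0,1)$, with $R$ rejections of which $V$ are false. Let $R_j^+$ and $V_j^+$ be these numbers after $p_j$ is replaced by 0. Hypothesis $j$ is rejected if and only if $p_j\le bR_j^+/k$, and in that case the replacement leaves the rejected set unchanged. Under (I), therefore, for any $\psi\ge0$,
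$$E\{V\psi(V,R)\}=\frac bk\sum_{j\text{ true null}}E\{R_j^+\psi(V_j^+,R_j^+)\},\tag{9}$$
where $V\psi(V,R)$ is read as 0 if $V=0$.

Suppose that $a$ of the p-values are false nulls equal to 0 and the others are true nulls. Write $e_a=EV$. Equation 9 gives $e_a=(b/k)(k-a)(a+1+e_{a+1})$, with $e_k=0$. Hence
$$e_a=\sum_{t=1}^{k-a}(a+t)(k-a)_t(b/k)^t.\tag{10}$$
Formulas of this kind go back to Finner and Roters (2002).

The leave-one-out description also applies between batches. Let $S_i\ge1$ be the value of $S$ after $p_i^*$ is replaced by 0, and put
$$\beta_i=\frac{\alpha S_i}{m},\qquad W_i=\sum_{l\ne i}R_l(\beta_i),\qquad f_i(t)=\frac{S_it}{t+W_i}\quad(t\ge1).$$
These depend only on the other batches. Since $S_i-1$ of those batches have $p_l^*\le\beta_i$, we have $W_i\ge S_i-1$.

Batch $i$ is identified if and only if $p_i^*\le\beta_i$, and then $S=S_i$ and $R=R_i+W_i$. Whether or not it is identified, its rejections are those of BH at level $\beta_i$. Thus $\mathrm{FDP}=\sum_iV_i/(R_i+W_i)$. Applying Eq. 9 conditionally on the other batches, we obtain
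$$\mathrm{FDR}=\frac\alpha m\sum_{i=1}^m\frac1{k_i}\sum_{j\text{ true null in }i}Ef_i(R_{ij}^+),\tag{11}$$
where $R_{ij}^+$ is the count in batch $i$ at level $\beta_i$ with its $j$th p-value set to 0.

We must now compare $R_j^+$ with $R$. Zrnic et al. (2020) similarly related the marginal FDR of BH to the stability of its count. The next lemma gives a comparison that is uniform in $k$ and $b$.

**Lemma 1** *Let $p_1,\dots,p_k$ be independent with star-shaped distribution functions, and fix $j$. Let $A$ be the set of other indices rejected when $p_j$ is set to 0, and let $\mathcal G=\sigma(p_j,A)$. Let $f\ge0$ be such that $f(t)/t$ is nonincreasing for $t\ge1$. Then*
$$f(R_j^+)\le K\,E\{f(R\vee1)\mid\mathcal G\}.$$
*On $\{R_j^+\ne3\}$ the constant $K$ may be replaced by 2.*

*Proof* Note that $R_j^+=\#A+1$ is $\mathcal G$-measurable. Work on $\{R_j^+=r\}$ and put $Y_l=kp_l/b$. Since $R\vee1\le r$, we have $f(R\vee1)\ge(R\vee1)f(r)/r$. It suffices to show that $E(R\vee1\mid\mathcal G)$ is at least $r/2$ for $r\ne3$, and at least $13/9$ for $r=3$.

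If $Y_j\le r$, then $R=r$. Otherwise $R$ equals
$$J=\max\big\{0\le t\le r-1:\ \#\{l\in A:Y_l\le t\}\ge t\big\}.\tag{12}$$
For a set $A_0$ of $r-1$ indices other than $j$, the event $\{A=A_0\}$ says exactly that:

- $Y_l\le r$ for all $l\in A_0$;
- among the $Y_l$ with $l\notin A_0\cup\{j\}$, none is at most $r$, and fewer than $t$ are at most $r+t$ for each $1\le t\le k-r$.

The second condition does not involve the variables indexed by $A_0$. So, given $\mathcal G$, the $Y_l$ with $l\in A$ are independent, with distribution functions
$$F_l(bt/k)/F_l(br/k),\qquad0\le t\le r.\tag{13}$$
These are at least $t/r$, by the star-shaped property. As $J$ is nonincreasing in each $Y_l$, we may take the $Y_l$ to be uniform on $[0,r]$.

The case $r=1$ is trivial. For $r\ge2$, $J$ is now the BH count of $r-1$ uniform p-values at level $(r-1)/r$, so $P(J=0)=1/r$. Put $q_t=\prod_{l=1}^t(1-l/r)$ and $Q=\sum_{t=0}^{r-1}q_t$, which is Ramanujan's $Q$-function. Since $(t+1)q_t=r(q_t-q_{t+1})$, we have $\sum_{t=0}^{r-1}(t+1)q_t=r$. By Eq. 10, $EJ=\sum_ttq_t=r-Q$, and so
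$$E(J\vee1)=r-Q+1/r.$$
For $r=2,3,4,5$ this equals $1$, $13/9$, $65/32$ and $1681/625$, as required.

For $r\ge6$, take an integer variable $\tau$ with $P(\tau>t)=q_t$. Then $E\tau=Q$ and $E\{\tau(\tau+1)\}=2r$. Jensen's inequality gives $Q(Q+1)\le2r\le(r/2)(r/2+1)$, so $Q\le r/2$. ∎

The second lemma combines two classical facts about random walks.

**Lemma 2** *Among $d\le k$ independent uniform p-values, let $N(r)$ be the number that are at most $br/k$. Put $\mu=bd/k$. For $\delta>0$ and either sign,*
$$E\max_{0\le r\le k}\{\pm(N(r)-\mu r)-\delta r\}\le\frac{\mu}{2\delta},$$
*the maximum being over integers $r$.*

*Proof* Let $T_r$ be the expression in braces and $H_r=\max_{0\le t\le r}T_t$. The increments of $T$ are exchangeable, so the identity of Kac (1954) holds:
$$EH_k=\sum_{r=1}^kE(T_r)_+/r.$$
Indeed, $H_r=H_{r-1}$ on $\{T_r\le0\}$. On $\{T_r>0\}$, $H_r$ is the first increment plus the maximum partial sum, including the empty one, of the next $r-1$ increments. Exchangeability then gives $EH_r=EH_{r-1}+E(T_r)_+/r$.

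A convex function of a binomial variable has expectation no larger than that of the same function of a Poisson variable with the same mean. Thus no term of the sum decreases if $N$ is replaced by a Poisson process of rate $\mu$, for which the identity also holds. After this replacement $T$ has i.i.d. increments with mean $-\delta$ and variance $\mu$. Kingman (1962) showed that the expected supremum of such a walk is at most $\mu/(2\delta)$. ∎

### B Proof of Theorem 1

**Upper bound.** Put $\varepsilon=c-2=55-12\sqrt{21}$. Then $\varepsilon^2-110\varepsilon+1=0$, that is, $(1-7\varepsilon)^2=48c\varepsilon$. Since $7\varepsilon<1$,
$$7\varepsilon+4\sqrt{3c\varepsilon}=1.\tag{14}$$
Define
$$g_i(0)=c,\qquad g_i(1)=2f_i(1),\qquad g_i(t)=2f_i(t)+\frac{\varepsilon S_i}{t+W_i-S_i}\quad(t\ge2).$$
The last denominator is positive because $W_i\ge S_i-1$.

In an identified batch, $f_i(R_i)=SR_i/R$ and $R_i+W_i-S_i=R-S$. At most $R-S$ batches have $R_i\ge2$. Hence, for every realization,
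$$\sum_{i=1}^mg_i(R_i)\le c(m-S)+2S+\varepsilon S=cm.\tag{15}$$
By Eqs. 11 and 15, the bound (2) follows once we show that, for each true null $j$ in batch $i$,
$$Ef_i(R_{ij}^+)\le Eg_i(R_i).\tag{16}$$

Condition on the other batches, and then on the $\sigma$-field $\mathcal G$ of Lemma 1 for batch $i$ at level $\beta_i$. Since $f_i(1)\le1$, we have $g_i(t)\ge2f_i(t\vee1)$ for all $t\ge0$. Lemma 1 therefore gives the conditional form of Eq. 16 when $R_{ij}^+\ne3$. It is also immediate when hypothesis $j$ is rejected, since then $R_i=R_{ij}^+$.

There remains the case in which $R_{ij}^+=3$ and $R_i=J\in\{0,1,2\}$ is given by Eq. 12. Put $y=(2+W_i)/S_i$ and $z=y-1>0$. Then
$$yf_i(3)\le3,\qquad yg_i(0)=c(1+z),\qquad yg_i(1)\ge2,\qquad yg_i(2)=4+\varepsilon+\varepsilon/z.$$
It is enough to show that the conditional mean of $yg_i(J)$ is at least 3.

The law of $J$ is determined by the two pairs $(u_1,u_2)=(P(Y_l\le1),P(Y_l\le2))$, $l\in A$, computed from Eq. 13. It is affine in each pair separately. Concavity gives $2u_1\ge u_2$ and $2u_2\ge u_1+1$, and also $u_2\le1$. These inequalities define the triangle with vertices
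$$(1/3,\,2/3),\qquad(1/2,\,1),\qquad(1,\,1).$$
We need only check the cases in which both pairs are vertices.

If either pair has $u_2=1$, then $P(J=2)\ge2/3$, and the mean is at least $4(2/3)+2(1/3)>3$. If both pairs are $(1/3,2/3)$, then $J$ equals $0,1,2$ with probabilities $1/3,\,2/9,\,4/9$. The mean is then at least
$$\frac{26+7\varepsilon+3cz+4\varepsilon/z}{9}\ge\frac{26+7\varepsilon+4\sqrt{3c\varepsilon}}{9}=3,$$
by Eq. 14. This proves Eq. 16, and hence Eq. 2.

**Lower bound at fixed $\alpha$.** In Example 1, with batches of size $k$, we have $\alpha^*=\alpha$ and $R_i=1+V_i$, and the $V_i$ are i.i.d. As $m\to\infty$, the FDR tends to $EV_1/(1+EV_1)$. By Eq. 10 with $a=1$, $EV_1\to(1-\alpha)^{-2}-1$ as $k\to\infty$. Thus $M_C(\alpha)\ge2\alpha-\alpha^2$.

**Sharpness of $c$.** Fix $q\in(0,1)$, $\sigma\in(2/3,\,1-q/3)$ and a common batch size $k\ge3$. Give each of $\lfloor qm\rfloor$ batches two false nulls, with p-values $\alpha X/k$, where the variables $X$ are i.i.d. uniform on $(0,3\sigma)$. Give every other batch one false null with p-value 0. Then (C) holds.

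With probability at least $1-mk\alpha$, independently of the variables $X$, all true null p-values exceed $\alpha$ and so pass no threshold. On that event $f_i(R_{ij}^+)$ equals a function $U_i$ of the variables $X$ that does not depend on $j$, $k$ or $\alpha$. Letting $\alpha\downarrow0$ and then $k\to\infty$ in Eq. 11 gives, for every $m$,
$$\liminf_{\alpha\downarrow0}\frac{M_C(\alpha)}{\alpha}\ge\frac1m\sum_{i=1}^mEU_i.\tag{17}$$

To evaluate $U_i$, ignore the true nulls and consider a level $\alpha x$ with $0<x\le1$. A one-signal batch has count 1. For a two-signal batch put $\theta(x)=2x/(3\sigma)<1$. Each signal passes the first threshold with probability $\theta(x)/2$ and the second with probability $\theta(x)$. The count is therefore positive with probability $\theta(x)$, and equals 2 with probability $\theta(x)^2$.

The counts are bounded and monotone in $x$, so the law of large numbers holds uniformly in $x$ as $m\to\infty$. The limiting fraction of batches with a positive count is $1-q+q\theta(x)$. This line crosses the diagonal once, at
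$$s=\frac{1-q}{1-2q/(3\sigma)}\in(\sigma,1).$$
Hence, in probability,
$$S_i/m\to s,\qquad W_i/m\to w:=1-q+q\{\theta(s)+\theta(s)^2\}.$$

In a one-signal batch $R_{ij}^+=2$. In a two-signal batch $R_{ij}^+=3$ whenever $S_i/m\ge\sigma$. So $U_i$ tends in probability to $2s/w$ or $3s/w$, respectively. By symmetry within each type and Fatou's lemma, the left side of Eq. 17 is at least $s(2+q)/w$.

Now let $\sigma\uparrow1-q/3$. Then $s\to1-q/3$ and $\theta(s)\to2/3$, and the lower bound tends to
$$\frac{(1-q/3)(2+q)}{1+q/9}=57-3(9+q)-\frac{252}{9+q}.$$
At $q=\sqrt{84}-9$ this is $57-12\sqrt{21}$. ∎

### C Proof of Theorem 2

**Upper bound.** Fix $\gamma>2\alpha$, and for integers $v,r\ge1$ put
$$\psi(v,r)=\Big(1-\sqrt{\gamma(r-1)/v}\Big)_+^2.$$
Let $B=\sum_iV_i\psi(V_i,R_i)$. This is the sum of $(\sqrt{V_i}-\sqrt{\gamma(R_i-1)})_+^2$ over the identified batches. If $S\ge1$, the Minkowski and Cauchy–Schwarz inequalities give
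$$\sqrt V\le\sqrt{\gamma(R-S)}+\sqrt B\le\sqrt{(\gamma+B/S)R}.$$
Thus $\mathrm{FDP}\le\gamma+\sum_iV_i\psi(V_i,R_i)/S_i$ in all cases. Equation 9, applied conditionally at level $\beta_i$, yields
$$\mathrm{FDR}\le\gamma+\frac\alpha m\sum_i\frac1{k_i}\sum_{j\text{ true null in }i}E\{R_{ij}^+\psi(V_{ij}^+,R_{ij}^+)\}.\tag{18}$$

Write $x=\gamma(r-1)$ and $G=x(1-\sqrt{x/v})_+^2$, so that $r\psi(v,r)\le1+G/\gamma$. We claim that
$$G\le\tfrac1{16}+\tfrac18(v-1-x/2)_+.\tag{19}$$
We may assume $x<v$, and put $u=\sqrt{x/v}$. If $v=1$, then $G=u^2(1-u)^2\le1/16$. If $v\ge2$, then
$$\frac{G}{v-x}=\frac{u^2(1-u)}{1+u}\le\frac{5\sqrt5-11}{2}<\frac1{11},$$
the maximum being attained at $u=(\sqrt5-1)/2$. The claim follows because
$$\frac1{16}+\frac{v-1-x/2}{8}-\frac{v-x}{11}=\frac{3v}{88}+\frac{5x}{176}-\frac1{16}>0\qquad(v\ge2).$$

Let $N(r)$ count the true null p-values of batch $i$, other than the $j$th, that are at most $\beta_ir/k_i$. Then $V_{ij}^+-1=N(R_{ij}^+)$. At $(v,r)=(V_{ij}^+,R_{ij}^+)$, the positive part in Eq. 19 is therefore at most
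$$\gamma/2+\max_{0\le r\le k_i}\{N(r)-\gamma r/2\}.$$
Given the other batches, Lemma 2 applies with $\mu\le\alpha$ and $\delta=\gamma/2-\mu$. It bounds the expected maximum by $\alpha/(\gamma-2\alpha)$. Substituting in Eq. 18,
$$\mathrm{FDR}\le\gamma+\alpha\left\{\frac{17}{16}+\frac1{16\gamma}+\frac{\alpha}{8\gamma(\gamma-2\alpha)}\right\}=\gamma+\frac{17\alpha}{16}+\frac{\alpha}{16(\gamma-2\alpha)}.$$
The choice $\gamma=2\alpha+\sqrt\alpha/4$ gives the upper bound in Eq. 4.

**Lower bound.** Let $r=\lceil\alpha^{-1/2}\rceil\ge2$ and $k\ge r$. Let each batch have one false null p-value equal to 0, a further $r-2$ equal to $\alpha r/k$, and $k-r+1$ true nulls. Then $\alpha^*=\alpha$ and the pairs $(V_i,R_i)$ are i.i.d., so $\mathrm{FDR}\to EV_1/ER_1$ as $m\to\infty$.

Since $R_{1j}^+\ge r$ for each true null $j$, Eq. 9 gives $EV_1\ge\alpha r(k-r+1)/k$. If $V_1=0$, then $R_1=1$. Otherwise $R_1\le r-1+V_1$. In both cases $R_1\le1+(r-1)V_1$. Letting $k\to\infty$, we get
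$$M_I(\alpha)\ge\frac{1}{(\alpha r)^{-1}+r-1}\ge\frac{\sqrt\alpha}{2}.\qquad∎$$

### D Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Fix $\delta>0$. Let $Z_i$ be the sum of the two maxima in Lemma 2, formed from the true nulls of batch $i$ at level $\beta_i$. Then
$$|V_i-\beta_i\rho_iR_i|\le\delta R_i+Z_i.$$
Given the other batches, $Z_i$ has mean at most $\beta_i/\delta$, so $E(Z_i/S_i)\le\alpha/(m\delta)$.

The difference in Eq. 5 vanishes if $S=0$. If $S\ge1$ and $R\ge\ell S$, summing over the identified batches bounds its absolute value by $\delta+\ell^{-1}\sum_iZ_i/S_i$. The left side of Eq. 5 is therefore at most $\delta+\alpha/(\ell\delta)$. Take $\delta=\sqrt{\alpha/\ell}$. ∎

**Corollary 1.** Let $G_m$ be the empirical distribution function of the $p_i^*$. Then $\alpha^*$ is the largest $x\in[0,\alpha]$ with $\alpha G_m(x)\ge x$. The $p_i^*$ with $i\notin D$ are i.i.d. uniform. With Eq. 6, this gives $G_m(x)\xrightarrow{p}\lambda+(1-\lambda)x$ for $0<x<1$. By monotonicity the convergence is uniform on compact subintervals, and hence
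$$\alpha^*\xrightarrow{p}x_0:=\frac{\alpha\lambda}{1-\alpha+\alpha\lambda}.$$

With probability tending to one, $R_i\ge R_i(x_0/2)$ for all $i$. Equation 6 then gives $m^{-1}\sum_{i\in D}R_i\xrightarrow{p}\infty$, so $P(R\ge\ell S)\to1$ for every $\ell$. On the other hand, Eq. 10 with $a=0$ gives
$$E\sum_{i\notin D}R_i\le\sum_{i\notin D}ER_i(\alpha)\le\frac{m\alpha}{(1-\alpha)^2}.$$
The batches outside $D$ thus supply a vanishing fraction of the rejections, and Eq. 7 follows from Theorem 3.

In the mixture model, let $D$ be the set of defective batches. Given $b\in(0,1)$, choose $x\in(0,1)$ with $(\pi/\lambda)F_1(x)>x/b$. With probability tending to one, a defective batch has at least $kx/b$ p-values not exceeding $x$, and then $R_i(b)\ge kx/b$. So, conditionally on $D$ and the set of true nulls, the conditions of the corollary hold in probability. Passing to almost surely convergent subsequences gives Eq. 7.

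Taking $b=x_0/2$ also shows that, for some $\eta>0$, $\sum_{i\in D}R_i\ge\eta mk$ with probability tending to one. Since $R_i\le k$ and $k\rho_i$ is binomial in a defective batch,
$$E\sum_{i\in D}|\rho_i-(1-\pi/\lambda)|\,R_i\le m\sqrt k.$$
The weighted mean in Eq. 7 therefore tends to $1-\pi/\lambda$, which gives Eq. 1. ∎

### E Proof of Theorem 4

We first note that the Simes p-value $p^*$ of $k$ independent p-values with star-shaped distribution functions again has a star-shaped distribution function. Indeed, the leave-one-out description gives
$$\frac{P(p^*\le b)}{b}=\frac1b\sum_{j=1}^kE\frac{\mathbf 1\{p_j\le x_j\}}{R_j^+}=\frac1k\sum_{j=1}^kE\frac{F_j(x_j)}{x_j},\qquad x_j=\frac{bR_j^+}{k},$$
and each $x_j$ is nondecreasing in $b$. Lemma 1 thus applies to the children of every node. Also, by induction, testing a node at level $b$ rejects at least one leaf if and only if the p-value of the node is at most $b$.

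Consider a node whose leaves are at most $h$ edges below it. Let $R$ and $V$ count the leaves rejected and falsely rejected when it is tested at level $b\in(0,1)$. For $w\ge0$ put $\varphi(t)=t/(t+w)$. We show by induction on $h$ that
$$E\frac{V}{R+w}\le K^h\,b\,E\varphi(R\vee1).\tag{20}$$
For a leaf the left side is at most $b/(1+w)$, as required.

Now let the node have $d$ children, with p-values $p_1,\dots,p_d$ and BH count $S$. Let $S_i$ be this count after $p_i$ is set to 0. The numbers $R_i$ and $V_i$ of leaves rejected and falsely rejected under child $i$ are those obtained by testing it at level $bS_i/d$. Let $W_i\ge S_i-1$ be the number of leaves rejected when all the other children are tested at that level. Apply the induction hypothesis to child $i$, conditionally on the other subtrees and with $W_i+w$ in place of $w$. This gives
$$E\frac{V}{R+w}\le K^{h-1}\frac bd\sum_{i=1}^dET_i,\qquad T_i=\frac{S_i(R_i\vee1)}{(R_i\vee1)+W_i+w}.\tag{21}$$

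The $T_i$ with $R_i>0$ sum to $S\varphi(R\vee1)$. If $R_i=0$, then $T_i\le\varphi(S_i)$. The event $\{R_i=0\}=\{p_i>bS_i/d\}$ belongs to the $\sigma$-field $\mathcal G$ of Lemma 1 for child $i$. That lemma and the inequality $S\le R$ give
$$E[T_i\mathbf 1\{R_i=0\}]\le K\,E[\varphi(S\vee1)\mathbf 1\{R_i=0\}]\le K\,E[\varphi(R\vee1)\mathbf 1\{R_i=0\}].$$
Consequently
$$\sum_iET_i\le E\big[\{S+K(d-S)\}\varphi(R\vee1)\big]\le Kd\,E\varphi(R\vee1),$$
which proves Eq. 20.

At the root, use Eq. 21 with $h=L$, $b=\alpha$ and $w=0$. Then $\varphi\equiv1$ on the positive integers, so $\sum_iT_i\le S+(d-S)=d$. Equation 8 follows. ∎
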